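# From reinforced processes to independent batches: the replica cost of multiscale measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-level multiscale measure can be obtained from the large deviations of a process that rescales whole populations by deterministic factors $m_2,\dots,m_r$. We ask how much dependence between the samples is needed for this. We show that the same rate function is produced by the histogram of independent batches of $K=\prod_\ell\lceil m_\ell\rceil$ balls in a frozen disorder. Our main result is a matching lower bound. If every level has at least $d$ symbols, smaller independent batches with arbitrary laws miss the rate function by at least $c\log d-C$ in supremum norm, where $c>0$ and $C$ depend only on the factors. Thus $K$ is optimal on large alphabets, and it equals $2^{r-1}$ whenever all factors lie in $(1,2]$. For arbitrary alphabets with at least two symbols per level we prove a second lower bound, which equals $K$ for two scales and for integer factors. The same bounds govern the number of replicas in a cascade representation of the multiscale pressure.

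## 1 Introduction

This work concerns the probabilistic origin of *multiscale measures*, in which successive groups of variables equilibrate at different temperatures. These measures underlie the replica symmetry breaking bounds of spin glass theory [2, 3], and they appear as built-in features of some disordered models [4].

We first recall the construction of Camilli, Contucci and Mingione [1]. Balls fall through a tree of boxes of depth $r$ according to a base measure $q$. Before level $\ell$, the population of each box is multiplied by $m_\ell$ and rounded down. The empirical measure then satisfies a large deviation principle whose rate function $I_q$ is a weighted sum of conditional relative entropies. Tilting by an energy selects the multiscale measure, and the factors $m_\ell$ are the ratios of consecutive inverse temperatures.

The rounding acts on the entire population of a box. It is shown in [1, §4.3] that letting each ball survive independently instead does not in general give a rate function of the required form. A separate route, through Poisson–Dirichlet weights, is discussed in [1, §5] for two scales and $m_2<1$.

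Our aim is to determine how far the collective rule can be weakened. We throw the balls in independent *batches* and record their plain histogram. Within a batch the joint law is arbitrary, and different batches may have different laws. The question is how small the batches can be if the rate function is to remain $I_q$. On large alphabets the answer is

$$
K=\lceil m_2\rceil\,\lceil m_3\rceil\cdots\lceil m_r\rceil. \tag{1.1}
$$

Batches of size $K$ suffice on every alphabet, provided their laws are drawn from a suitable disorder and then frozen (Theorem 1). Our main contribution is the converse, Theorem 3. If each level has at least $d$ symbols, the rate function of any scheme with smaller batches differs from $I_q$ by an amount of order at least $\log d$. Moreover, if a scheme reproduces $I_q$ exactly, the limiting fraction of its balls in batches smaller than $K$ is polynomially small in $d$. The constants depend only on the factors $m_\ell$.

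The rounding losses in (1.1) therefore multiply. If all factors equal $1+\varepsilon$ with $0<\varepsilon\le1$, a ball in the process of [1] has about $(1+\varepsilon)^{r-1}$ descendants. On large enough alphabets, independent batches must nevertheless have size $2^{r-1}$. For small alphabets we prove a lower bound by iterated ceilings (Theorem 7). It matches (1.1) for two scales and for integer factors, but not for all parameters.

The case $K=1$ is essentially classical. When all $m_\ell\le1$, the multiscale pressure is the quenched pressure of a Ruelle cascade [5, 3]. In econometrics the same function is the surplus of the nested logit model, and $m_\ell\le 1$ is the Daly–Zachary–McFadden condition for it to come from heterogeneous agents who each choose one item [6, 7]. Cardell [8] and Galichon [9] give the corresponding representation, the latter explicitly through stable variables and on arbitrary trees. Our construction applies this representation to a tree of replicas. Factors above one have been accommodated by restricting the range of the utilities [10] or by making the choice sequential [11]. We know of no earlier determination of the batch size that they require.

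The sections proceed as follows. Section 2 defines the pressure and the batch schemes. Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 draws the consequences for cascade representations.

## 2 Definitions

Let $r\ge2$ and let $X_1,\dots,X_r$ be finite alphabets, each with at least two elements. Set

$$
B_\ell=X_\ell\times\cdots\times X_1,\qquad B_0=\{\varnothing\},\qquad X=B_r,\qquad d=\min_\ell|X_\ell|.
$$

The elements of $B_\ell$ are the *boxes* of level $\ell$, and those of $X$ are the *leaves*. We identify a box with the set of leaves below it, and write $v\lessdot b$ if $v$ is a child of $b$. The probability measures on $X$ form the simplex $\mathcal P_X$.

Fix $q\in\mathcal P_X$ with full support and factors $m_2,\dots,m_r>0$. Put

$$
m_1=1,\qquad c_\ell=m_1\cdots m_\ell,\qquad k_\ell=\lceil m_\ell\rceil,\qquad K=k_1\cdots k_r,
$$

with $c_0=1$. The rate function obtained in [1, Theorem 6] is

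$$
I_q(p)=\sum_{\ell=1}^r c_\ell\sum_{b\in B_{\ell-1}}p(b)\,D_{\rm KL}\big(p(\cdot\mid b)\,\|\,q(\cdot\mid b)\big), \tag{2.1}
$$

where $p(\cdot\mid b)$ is the conditional law on the children of $b$. It is continuous and convex on $\mathcal P_X$.

### 2.1 Generating functions

**Definition 1 (Multiscale pressure).** For $H:X\to\mathbb R$ define

$$
W_x=e^{H(x)/c_r}\quad(x\in X),\qquad
W_b=\Big(\sum_{v\lessdot b}q(v\mid b)\,W_v\Big)^{m_\ell}\quad(b\in B_{\ell-1}), \tag{2.2}
$$

and set $P(H)=\log W_\varnothing$. The multiscale measure $p_H$ is given by

$$
p_H(v\mid b)=\frac{q(v\mid b)\,W_v}{\sum_{v'\lessdot b}q(v'\mid b)\,W_{v'}}.
$$

These are the objects of [1] with a priori measure $q$ and scale parameters $\zeta_\ell=1/c_\ell$. Applying the Gibbs variational principle at each box, from the leaves upward, gives

$$
P(H)=\max_{p\in\mathcal P_X}\big\{\langle H\rangle_p-I_q(p)\big\},\qquad \nabla P(H)=p_H; \tag{2.3}
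$$

see [1, Propositions 1 and 3].

The base measure can be absorbed into the Hamiltonian. For a leaf $x$ with ancestors $b_0=\varnothing,b_1,\dots,b_r=x$, let

$$
H^0(x)=-\sum_{\ell=1}^r c_\ell\log q(b_\ell\mid b_{\ell-1}). \tag{2.4}
$$

Then $\langle H^0\rangle_p-I_q(p)$ is the sum of the conditional entropies of $p$ with weights $c_\ell$. Hence $P(H^0+H)$ is computed by the recursion (2.2) for $H$ with every $q(v\mid b)$ replaced by $1$.

### 2.2 Batch schemes

**Definition 2 (Batch scheme).** A batch scheme specifies, for each $n$, random leaves $\xi_1,\dots,\xi_{N_n}$, called *balls*, and a deterministic partition of the indices into *batches*, such that different batches are independent. The number $N_n\geq 1$, the partition and all the laws may depend arbitrarily on $n$.

The scheme has *size* $s$ if every batch has at most $s$ balls. It *realizes* $J$ if the histogram

$$
\widehat p_n=\frac1{N_n}\sum_{i=1}^{N_n}\delta_{\xi_i}
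$$

satisfies the large deviation principle on $\mathcal P_X$ with speed $n$ and rate function $J$. We denote by $s^*$ the least size of a scheme that realizes $I_q$.

No relation between $N_n$ and $n$ is imposed, so multiplying the rate function by a constant does not change $s^*$. Urns whose draws depend on the whole past, such as those of [12], are not schemes of bounded size.

With $\beta_n=n/N_n$, the generating function of a scheme is a sum over its batches $\mathsf b$:

$$
\Lambda_n(H):=\frac1n\log\mathbb E\,e^{n\langle H\rangle_{\widehat p_n}}
=\frac1n\sum_{\mathsf b}\log\mathbb E\exp\Big(\beta_n\sum_{i\in\mathsf b}H(\xi_i)\Big). \tag{2.5}
$$

If the scheme realizes $J$, Varadhan's lemma [13, Theorem 4.3.1] gives

$$
\Lambda_n(H)\longrightarrow\Lambda(H):=\sup_p\big\{\langle H\rangle_p-J(p)\big\}.
$$

By (2.3),

$$
\sup_H|\Lambda(H)-P(H)|\le\sup_p|J(p)-I_q(p)|. \tag{2.6}
$$

## 3 Multiscale measures from frozen disorder

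For a probability measure $G$ on $X^s$ and $\beta>0$, write

$$
\varphi_{G,\beta}(H)=\log\sum_{y\in X^s}G(y)\exp\Big(\beta\sum_{a=1}^sH(y_a)\Big).
$$

**Definition 3 (Replica representation).** A replica representation of order $s$ consists of a number $\beta>0$ and a random probability measure $G$ on $X^s$, neither depending on $H$, such that

$$
\mathbb E\,\varphi_{G,\beta}(H)=\beta s\,P(H)\qquad\text{for all }H:X\to\mathbb R. \tag{3.1}
$$

**Theorem 1.** *For all alphabets and factors there is a replica representation $G$ of order $K$ with $\beta=1/c_r$. Let $G_1,G_2,\dots$ be independent copies of $G$. For almost every realization of this sequence, the scheme made of the first $\lceil c_rn/K\rceil$ independent batches with laws $G_1,G_2,\dots$ realizes $I_q$. In particular $s^*\le K$.*

The passage from (3.1) to a scheme is general, and we treat it first.

**Lemma 2.** *Let $(G,\beta)$ be a replica representation of order $s$, and let $G_1,G_2,\dots$ be independent copies of $G$. Almost surely, the scheme made of $\lceil n/(\beta s)\rceil$ independent batches with laws $G_1,G_2,\dots$ realizes $I_q$.*

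*Proof.* Each $\varphi_{G_j,\beta}$ vanishes at $0$ and is $\beta s$-Lipschitz in the supremum norm. We have $\beta_n\to\beta$ and

$$
\Lambda_n(H)=\frac1n\sum_{j\le\lceil n/(\beta s)\rceil}\varphi_{G_j,\beta}(\beta_nH/\beta).
$$

Apply the strong law of large numbers on a countable dense set of Hamiltonians. By the Lipschitz bound, almost surely $\Lambda_n(H)\to P(H)$ for all $H$.

Since $P$ is finite and differentiable on $\mathbb R^X$, the Gärtner–Ellis theorem [13, Theorem 2.3.6] gives the large deviation principle, with the Legendre transform of $P$ as rate function. By (2.3) and the convexity and continuity of $I_q$, this transform is $I_q$ on $\mathcal P_X$ and $+\infty$ elsewhere. ∎

*Proof of Theorem 1.* We build a finite tree of *configurations*. A configuration of generation $\ell$ is a tuple $\tau=(b_a)_a$ of $k_1\cdots k_\ell$ boxes of level $\ell$. Generation $0$ contains only $(\varnothing)$.

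A successor $\tau'$ of a configuration $\tau$ of generation $\ell-1$ is obtained by replacing each $b_a$ with $k_\ell$ of its children $b_{a,1},\dots,b_{a,k_\ell}$, repetitions being allowed. Set

$$
Q(\tau'\mid\tau)=\prod_{a,i}q(b_{a,i}\mid b_a),\qquad W_\tau=\prod_aW_{b_a}.
$$

Then (2.2) gives

$$
\sum_{\tau'}Q(\tau'\mid\tau)\,W_{\tau'}=W_\tau^{\,k_\ell/m_\ell}. \tag{3.2}
$$

Since $m_\ell/k_\ell\in(0,1]$, there is a positive stable variable with Laplace transform $\exp(-\lambda^{m_\ell/k_\ell})$ [14, §XIII.6]. It is the constant $1$ when $m_\ell$ is an integer. Attach an independent variable $S_\tau$ with this law to each configuration $\tau$ of generation $\ell-1$, for $1\le\ell\le r$.

Let $\alpha_\ell=\prod_{i>\ell}(m_i/k_i)$, so that $\alpha_r=1$ and $\alpha_0=c_r/K$. Define $R_\tau=W_\tau$ in generation $r$, and in generation $\ell-1$ put

$$
R_\tau=\sum_{\tau'}\big(S_\tau\,Q(\tau'\mid\tau)\big)^{1/\alpha_\ell}R_{\tau'}.
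$$

We claim that, for $\tau$ in generation $\ell$,

$$
\mathbb E\,e^{-\lambda R_\tau}=\exp\big(-\lambda^{\alpha_\ell}W_\tau\big),\qquad\lambda\ge0. \tag{3.3}
$$

This is clear for $\ell=r$. Assume it for $\ell$, and take $\tau$ in generation $\ell-1$. The variables $R_{\tau'}$ are independent of each other and of $S_\tau$. Hence, by (3.2),

$$
\mathbb E\big[e^{-\lambda R_\tau}\mid S_\tau\big]=\exp\big(-S_\tau\,\lambda^{\alpha_\ell}W_\tau^{\,k_\ell/m_\ell}\big).
$$

Averaging over $S_\tau$ proves (3.3) for $\ell-1$.

Let $R(H)$ be the variable at the root. By (3.3) it has the law of $e^{KP(H)/c_r}S$, where $S$ is positive stable of index $\alpha_0$. Since $\mathbb E|\log S|<\infty$ and $P(0)=0$,

$$
\mathbb E\log\frac{R(H)}{R(0)}=\frac K{c_r}P(H).
$$

Unfolding the recursion gives

$$
R(H)=\sum_{y\in X^K}\omega(y)\exp\Big(c_r^{-1}\sum_aH(y_a)\Big),
$$

with random weights $\omega(y)\ge0$ that do not depend on $H$. Thus $G=\omega/R(0)$ satisfies (3.1) with $s=K$ and $\beta=1/c_r$. Lemma 2 completes the proof. ∎

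**Remark 1.** Differentiating (3.1) shows that the histogram of a single tilted batch, averaged over the batch and the disorder, is exactly $p_H$. When all factors are integers there is no disorder, and a batch is the progeny of one ball in the process of [1]. There is no conflict with [1, §4.3]. There the added randomness takes part in the large deviations, whereas here it is frozen.

## 4 A lower bound on the batch size

We test a scheme on Hamiltonians that allow a set $A$ of leaves and strongly penalize the others. The multiscale pressure measures such a set through its *weight* $w(A)=w_\varnothing(A)$, where

$$
w_x(A)=\mathbf 1\{x\in A\},\qquad w_b(A)=\Big(\sum_{v\lessdot b}w_v(A)\Big)^{m_\ell}\quad(b\in B_{\ell-1}). \tag{4.1}
$$

We will see that a small batch only detects whether $A$ contains certain small subsets. For a family $\mathcal F$ of subsets of $X$, write $A\succ\mathcal F$ if some member of $\mathcal F$ is contained in $A$.

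### 4.1 The case of two scales

Take $r=2$, $m_2=m>1$, and batches of one ball. Let $A$ consist of $h$ random leaves in one random parent box. Let $A'$ consist of one random leaf in each of $2h$ random parent boxes. Then $w(A)=h^m$ and $w(A')=2h$.

A fixed set of leaves of density $f$ meets $A$ with probability at most $\min(1,hf)$. It meets $A'$ with probability at least $1-e^{-2hf}$. To a single ball, $A'$ is therefore almost as useful as $A$, although its weight is far smaller when $h$ is large.

In a deeper tree we repeat this substitution inside every box. A set with fewer than $k_\ell k_{\ell+1}\cdots k_r$ leaves has at least $k_{\ell+1}\cdots k_r$ of them in at most $k_\ell-1$ children. Only these children need to be supplied at full weight, and the others can be supplied by cheap substitutes. Since $k_\ell-1<m_\ell$, a polynomial saving remains at each level.

### 4.2 A hierarchical substitution argument

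Assume $K\ge2$, and set

$$
\delta_\ell=m_\ell+1-k_\ell\in(0,1],\qquad M=\max_\ell m_\ell>1,\qquad\gamma=\frac{\delta_2\cdots\delta_r}{M}>0.
$$

In this subsection the constants $C,C_0,C_1$ depend only on $m_2,\dots,m_r$, and $C$ may change from line to line.

**Theorem 3.** *Let $K\ge2$. For all alphabets and every $q$ with full support, the following hold.*

*(i) If a scheme of size $K-1$ realizes $J$, then*

$$
\sup_{p\in\mathcal P_X}|J(p)-I_q(p)|\ \ge\ \tfrac25\,\gamma\log d-C. \tag{4.2}
$$

*(ii) Suppose that a scheme with batches of any sizes realizes $I_q$. Let $\varepsilon_n$ be the fraction of its balls that lie in batches of fewer than $K$ balls. Then*

$$
\limsup_{n\to\infty}\varepsilon_n\le C\,d^{-\gamma/2}. \tag{4.3}
$$

Together with Theorem 1 this determines the optimal size.

**Corollary 4.** *For all $m_2,\dots,m_r>0$ there is $d_0$ such that $s^*=\prod_{\ell=2}^r\lceil m_\ell\rceil$ whenever $d\ge d_0$.*

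**Remark 2.** The order $\log d$ in (4.2) is optimal. Let all alphabets have size $d$ and let $q$ be uniform. Ordinary multinomial sampling has size one, and its rate function $D_{\rm KL}(\cdot\|q)$ is within $\sum_\ell|c_\ell-1|\log d$ of $I_q$. Thus, up to constants, batches of size $K-1$ do no better than independent balls, while batches of size $K$ are exact.

The proof rests on two lemmas. The first constructs the substitute set. Its random coloring step is in the spirit of color coding [15]. For batches of one ball, the set functions in the second lemma are coverage functions, whose limits as approximators are studied in [16]. No result of these two papers is used.

Fix a box $b_*\in B_1$, which we keep in reserve as a reference.

**Lemma 5 (Substitution).** *There is $C_0$ such that, if $d\ge C_0$, there exist a number $u>0$ and random sets $A,A'\subset X\setminus b_*$ with*

$$
w(A)=u,\qquad w(A')\le C_0d^{-\gamma}u, \tag{4.4}
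$$

*and such that, for every family $\mathcal F$ of sets with fewer than $K$ elements,*

$$
\mathbb P(A'\succ\mathcal F)\ge\tfrac45\,\mathbb P(A\succ\mathcal F). \tag{4.5}
$$

*Proof.* Let $t\ge1$, to be chosen at the end. Define

$$
t_r=t,\qquad t_{\ell-1}=t_\ell^{\delta_\ell},\qquad K_\ell=k_{\ell+1}\cdots k_r,
$$

so that $K_r=1$ and $K_1=K$. For $2\le\ell\le r$ set

$$
h_\ell=\lceil t_\ell\rceil,\qquad\theta_r=1,\qquad\theta_{\ell-1}=(4K)^{-K}h_\ell^{\,1-k_\ell},\qquad h'_\ell=\lceil h_\ell/\theta_\ell\rceil,
$$

and let $h'_1=\lceil2/\theta_1\rceil$. Until the last step we assume that

$$
2Kh'_\ell\le d,\qquad1\le\ell\le r. \tag{4.6}
$$

This leaves room for all the choices of distinct boxes made below.

*Step 1: the sets.* For every box $b$ of level at least one we define random sets $A_b,A'_b\subset b$. For a leaf, $A_x=\{x\}$ and $A'_x=\emptyset$. For $b\in B_{\ell-1}$ with $2\le\ell\le r$, proceed as follows.

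- To form $A_b$, choose $h_\ell$ distinct children $v$ uniformly at random, and take the union of independent copies of the sets $A_v$.
- To form $A'_b$, choose $k_\ell-1+Kh'_\ell$ distinct children uniformly at random. Take independent copies of $A_v$ in the first $k_\ell-1$ of them and of $A'_v$ in the others, and form the union.

We claim that, for $1\le\ell\le r$, every $b\in B_\ell$, and every family $\mathcal F$ of sets with fewer than $K_\ell$ elements,

$$
\mathbb P(A'_b\succ\mathcal F)\ge\theta_\ell\,\mathbb P(A_b\succ\mathcal F). \tag{4.7}
$$

For $\ell=r$ the only possible member of $\mathcal F$ is the empty set, and (4.7) holds.

Assume (4.7) at a level $\ell\ge2$. Fix $b\in B_{\ell-1}$ and a family $\mathcal F$ of sets with fewer than $K_{\ell-1}=k_\ell K_\ell$ elements. In Steps 2 and 3 we abbreviate $k=k_\ell$, $h=h_\ell$, $h'=h'_\ell$ and $j=k-1+K\le2K$.

*Step 2: decoupling.* For $0\le a\le j$ we define a law $\mathbb P_a$ on $j$ lists. The lists are filled with distinct children of $b$, chosen uniformly at random. Given the children, each entry $v$ carries an independent random set, according to these rules.

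- List $i>a$ has $h$ entries, which carry copies of $A_v$.
- List $i\le a$ with $i<k$ has one entry, which carries a copy of $A_v$.
- List $i\le a$ with $i\ge k$ has $h'$ entries, which carry copies of $A'_v$.

Let $\Gamma$ be the event that there are sets $F_1,\dots,F_j$, possibly empty, with three properties:

- their union belongs to $\mathcal F$;
- each $F_i$ is contained in one of the sets carried by list $i$;
- $|F_i|<K_\ell$ for every $i\ge k$.

Under $\mathbb P_j$ the union of all the carried sets has the law of $A'_b$. Therefore

$$
\mathbb P(A'_b\succ\mathcal F)\ge\mathbb P_j(\Gamma). \tag{4.8}
$$

We next show that

$$
\mathbb P_0(\Gamma)\ge j^{-K}\,\mathbb P(A_b\succ\mathcal F). \tag{4.9}
$$

Take colors $\chi(1),\dots,\chi(h)$, uniform on $\{1,\dots,j\}$ and independent of each other and of the lists. For each $i\le h$ select the $i$-th entry of list $\chi(i)$. The law of the selected sequence given $\chi$ does not depend on $\chi$. So the sequence is independent of $\chi$, and the union of its sets has the law of $A_b$.

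Suppose that this union contains a member of $\mathcal F$, and let $F$ be the first such member in a fixed order. The set $F$ meets fewer than $K$ of the selected children. Since $|F|<kK_\ell$, it meets at most $k-1$ of them in $K_\ell$ or more leaves. Give these children distinct colors below $k$. Give the other children that meet $F$ distinct colors among $k,\dots,j$.

This assignment can be chosen as a function of the selected sequence alone. Hence $\chi$ agrees with it with conditional probability at least $j^{-K}$. In that case $\Gamma$ occurs, with the intersections of $F$ with these children as the nonempty sets $F_i$. This proves (4.9).

*Step 3: replacing one list at a time.* Fix $1\le a\le j$. The lists other than the $a$-th have the same joint law under $\mathbb P_{a-1}$ and $\mathbb P_a$, and we condition on them. The entries of list $a$ are then drawn uniformly, without replacement, from the set $V$ of unused children.

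The event $\Gamma$ now says that some set carried by list $a$ contains a member of a fixed family $\mathcal F'$. If $a\ge k$, all members of $\mathcal F'$ have fewer than $K_\ell$ elements. Put

$$
f_v=\mathbb P(A_v\succ\mathcal F'),\qquad f=\frac1{|V|}\sum_{v\in V}f_v.
$$

Under $\mathbb P_{a-1}$, the conditional probability of $\Gamma$ is at most $\min(1,hf)$.

Under $\mathbb P_a$ with $a<k$, it equals $f$, so we lose at most a factor $h$.

Under $\mathbb P_a$ with $a\ge k$, we use (4.7) and Maclaurin's inequality. The latter states that, for nonnegative numbers, the average product over subsets of size $h'$ is at most the $h'$-th power of their mean [17, Theorem 52]. The conditional probability of $\Gamma$ is thus at least

$$
1-\binom{|V|}{h'}^{-1}\sum_{\substack{U\subset V\\|U|=h'}}\prod_{v\in U}(1-\theta_\ell f_v)
\ \ge\ 1-(1-\theta_\ell f)^{h'}\ \ge\ 1-e^{-hf}\ \ge\ \tfrac12\min(1,hf).
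$$

There are $k-1$ replacements of the first kind and $K$ of the second. Hence $\mathbb P_j(\Gamma)\ge h^{1-k}2^{-K}\mathbb P_0(\Gamma)$. With (4.8), (4.9) and $j\le2K$, this proves (4.7) at level $\ell-1$.

*Step 4: the weights.* For $b\in B_\ell$, the numbers $u_\ell=w_b(A_b)$ and $u'_\ell=w_b(A'_b)$ are deterministic and do not depend on $b$. They satisfy $u_r=1$, $u'_r=0$ and

$$
u_{\ell-1}=(h_\ell u_\ell)^{m_\ell},\qquad
u'_{\ell-1}=\big((k_\ell-1)u_\ell+Kh'_\ell u'_\ell\big)^{m_\ell}.
$$

Let $\rho_\ell=u'_\ell/(\theta_\ell u_\ell)$. Since $h'_\ell\le2h_\ell/\theta_\ell$,

$$
\rho_{\ell-1}\le(4K)^Kh_\ell^{\,k_\ell-1}\Big(\frac K{h_\ell}+2K\rho_\ell\Big)^{m_\ell}.
$$

We have $\rho_r=0$ and $t_\ell\le h_\ell\le2t_\ell$. If $\rho_\ell\le C/t_\ell$, the last display gives

$$
\rho_{\ell-1}\le Ct_\ell^{\,k_\ell-1-m_\ell}=C/t_{\ell-1}.
$$

By induction, $\rho_1\le C/t_1=Ct^{-M\gamma}$.

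*Step 5: the root.* Let $A=A_v$ for a uniformly chosen $v\in B_1\setminus\{b_*\}$. Let $A'$ be the union of independent copies of $A'_v$ over $h'_1$ distinct, uniformly chosen boxes of $B_1\setminus\{b_*\}$.

Given $\mathcal F$ as in the statement, put $f=\mathbb P(A\succ\mathcal F)$. By (4.7) and Maclaurin's inequality,

$$
\mathbb P(A'\succ\mathcal F)\ge1-(1-\theta_1f)^{h'_1}\ge1-e^{-2f}\ge(1-e^{-2})f\ge\tfrac45f.
$$

Since $m_1=1$, we also have $w(A)=u_1=:u$ and

$$
w(A')=h'_1u'_1\le3\rho_1u\le Ct^{-M\gamma}u.
$$

It remains to arrange (4.6). We have $h'_r\le2t$ and $h'_1\le Ct_2^{\,k_2-1}\le Ct^M$. For $2\le\ell<r$,

$$
h'_\ell\le Ct_\ell\,t_{\ell+1}^{\,k_{\ell+1}-1}=Ct_{\ell+1}^{\,m_{\ell+1}}\le Ct^M.
$$

Thus (4.6) holds if $C_1t^M\le d$, for a suitable $C_1$. For $d\ge C_1$ we take $t=(d/C_1)^{1/M}$, which gives (4.4). ∎

We now introduce the test Hamiltonians. Fix a leaf $o\in b_*$ and numbers $z>0$ and $L\ge1$. For $D\subset X\setminus b_*$ let

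$$
H_D=H^0+(\log z)\,\mathbf 1_{\{o\}}-L\,\mathbf 1_{X\setminus(D\cup\{o\})}.
$$

Note that $H_D=H_\emptyset+L\mathbf 1_D$. By the observation following (2.4), as $L\to\infty$,

$$
P(H_D)\to\log\big(w(D)+z\big),\qquad P(H_D+\mathbf 1_{X\setminus D})\to\log\big(w(D)+ez\big). \tag{4.10}
$$

**Lemma 6.** *Let $A,A'$ be as in Lemma 5. Let $(\xi_1,\dots,\xi_s)$ be a batch with an arbitrary law and $s<K$, and let $\beta>0$. Put $\psi(D)=\log\mathbb E\exp\big(\beta\sum_iH_D(\xi_i)\big)$. Then, averaging over the random sets,*

$$
\mathbb E\,\psi(A')-\psi(\emptyset)\ge\tfrac45\big(\mathbb E\,\psi(A)-\psi(\emptyset)\big). \tag{4.11}
$$

*Proof.* Let $\widetilde{\mathbb E}$ denote expectation for the batch tilted by $\beta\sum_iH_\emptyset(\xi_i)$. Expanding the product gives

$$
e^{\psi(D)-\psi(\emptyset)}=\widetilde{\mathbb E}\prod_{i=1}^s\Big(1+(e^{\beta L}-1)\mathbf 1\{\xi_i\in D\}\Big)
=1+\sum_{1\le|F|<K}a_F\,\mathbf 1\{F\subset D\},
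$$

where the coefficients $a_F\ge0$ do not depend on $D$.

For $\lambda>0$, let $\mathcal F_\lambda$ be the random family that contains each $F$ independently with probability $1-e^{-\lambda a_F}$. Then

$$
\mathbb P(D\succ\mathcal F_\lambda)=1-\exp\Big(-\lambda\sum_Fa_F\mathbf 1\{F\subset D\}\Big).
$$

The identity $\log(1+y)=\int_0^\infty(1-e^{-\lambda y})e^{-\lambda}\lambda^{-1}\,d\lambda$ now yields

$$
\psi(D)-\psi(\emptyset)=\int_0^\infty\mathbb P(D\succ\mathcal F_\lambda)\,\frac{e^{-\lambda}}\lambda\,d\lambda.
$$

Apply (4.5) to each realization of $\mathcal F_\lambda$ and integrate. ∎

*Proof of Theorem 3.* For $d<C_0$ both statements hold after enlarging $C$. Assume $d\ge C_0$ and put $\rho=C_0d^{-\gamma}$. The sets $A,A'$ take finitely many values, so all the limits below commute with the average over them.

(i) Let $\Delta$ be the left side of (4.2), which we may assume finite. Sum (4.11) over the batches, using (2.5), and let $n\to\infty$. This gives

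$$
\mathbb E\,\Lambda(H_{A'})\ge\tfrac45\,\mathbb E\,\Lambda(H_A)+\tfrac15\,\Lambda(H_\emptyset). \tag{4.12}
$$

By (2.6) we may replace $\Lambda$ with $P$ at a total cost of $2\Delta$. Letting $L\to\infty$ and using (4.4) and (4.10), we get

$$
\log(\rho u+z)+2\Delta\ge\tfrac45\log(u+z)+\tfrac15\log z.
$$

The choice $z=\rho u$ gives $2\Delta\ge\frac45\log(1/\rho)-\log2$, which proves (4.2).

(ii) Write $\Lambda_n=\Lambda_n^-+\Lambda_n^+$, where $\Lambda_n^-$ collects the batches of fewer than $K$ balls. Both parts are nondecreasing in $H$. Hence

$$
0\le\Lambda_n^-(H')-\Lambda_n^-(H)\le\Lambda_n(H')-\Lambda_n(H)\qquad\text{whenever }H\le H'. \tag{4.13}
$$

Moreover $\Lambda_n^-(H+1)=\Lambda_n^-(H)+\varepsilon_n$.

Since $L\ge1$, we have $H_\emptyset+1\le H_A+\mathbf 1_{X\setminus A}$. Therefore, by (4.13),

$$
\varepsilon_n\le\Lambda_n^-(H_A+\mathbf 1_{X\setminus A})-\Lambda_n^-(H_\emptyset)
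\le\big[\Lambda_n(H_A+\mathbf 1_{X\setminus A})-\Lambda_n(H_A)\big]+\big[\Lambda_n^-(H_A)-\Lambda_n^-(H_\emptyset)\big].
$$

By Lemma 6 and (4.13), the average of the last bracket is at most $\frac54\big(\mathbb E\,\Lambda_n(H_{A'})-\Lambda_n(H_\emptyset)\big)$. Now $\Lambda_n\to P$. Letting $n\to\infty$ and then $L\to\infty$, we obtain

$$
\limsup_n\varepsilon_n\le\log\frac{u+ez}{u+z}+\frac54\log\frac{\rho u+z}z\le\frac{2z}u+\frac{5\rho u}{4z}.
$$

With $z=\sqrt\rho\,u$ the right side is at most $4\sqrt\rho$, which proves (4.3). ∎

### 4.3 The case of small alphabets

The substitution argument needs room to spread a set over many boxes. When there is no such room, we can instead use Hamiltonians with widely separated values. Define

$$
\underline K_r=1,\qquad\underline K_{\ell-1}=\big\lceil\max(1,m_\ell)\,\underline K_\ell\big\rceil,\qquad\underline K=\underline K_1.
$$

**Theorem 7.** *For all alphabets with at least two elements and every $q$ with full support,*

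$$
\underline K\le s^*\le K.
$$

*In particular $s^*=K$ if at most one factor exceeds one, which includes the case $r=2$, or if every factor exceeding one is an integer.*

*Proof.* The upper bound is Theorem 1, and $\underline K=K$ in the listed cases. For the lower bound, take a scheme of size $s$ that realizes $I_q$.

The *composition* of a batch is its vector $\kappa\in\mathbb N_0^X$ of occupation numbers. Write $\kappa(b)=\sum_{x\in b}\kappa(x)$. Let $\mu^H_{\mathsf b}$ be the law of the composition of batch $\mathsf b$ tilted by $e^{\beta_n\kappa\cdot H}$, and set

$$
\pi_n^H(\kappa)=\frac1{N_n}\sum_{\mathsf b}\mu_{\mathsf b}^H(\kappa).
$$

Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients [18, Theorem 25.7]. Applied to $\Lambda_n\to P$, this gives, for every box $b$,

$$
\sum_\kappa\kappa(b)\,\pi_n^H(\kappa)\longrightarrow p_H(b). \tag{4.14}
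$$

We need a comparison and an estimate.

*The comparison.* Suppose that $H$ and $H'$ agree outside a box $b$, that $\kappa(b)\ge1$, and that $\kappa\cdot H=\kappa\cdot H'$. We claim that

$$
\limsup_n\pi_n^H(\kappa)\le p_{H'}(b). \tag{4.15}
$$

Fix a batch that has composition $\kappa$ with positive probability. Let $y_1$ be the unnormalized tilted weight of $\kappa$, and let $y_0$ be the total weight of the compositions that avoid $b$. Both numbers are the same for $H$ and $H'$. Hence

$$
\mu^H_{\mathsf b}(\kappa)\le\frac{y_1}{y_0+y_1}\le\mu_{\mathsf b}^{H'}\{\kappa':\kappa'(b)\ge1\}.
$$

Summing over the batches and using (4.14) proves (4.15).

*The estimate.* Fix a leaf $x$ with ancestors $b_1,\dots,b_r=x$. For $g\in[0,\infty)^r$ let $H^g=-\sum_ig_i\mathbf 1_{b_i}$. We claim that

$$
\log p_{H^g}(b_\ell)=-\sum_{i\le\ell}\frac{g_i}{c_i}+O(1), \tag{4.16}
$$

uniformly in $g$.

Put $\sigma_i=g_1+\dots+g_i$ and $\sigma_0=0$. On the siblings of $b_i$ the Hamiltonian equals $-\sigma_{i-1}$, so each of them has $W=e^{-\sigma_{i-1}/c_i}$. On $b_i$ the Hamiltonian is at most $-\sigma_i$, with equality outside $b_{i+1}$. Thus $W_{b_i}=\nu_ie^{-\sigma_i/c_i}$, where $\nu_r=1$ and, for $i<r$,

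$$
\big(1-q(b_{i+1}\mid b_i)\big)^{m_{i+1}}\le\nu_i\le1.
$$

Writing $q_i=q(b_i\mid b_{i-1})\in(0,1)$, we find

$$
p_{H^g}(b_i\mid b_{i-1})=\frac{q_i\nu_ie^{-g_i/c_i}}{1-q_i+q_i\nu_ie^{-g_i/c_i}}.
$$

This lies between two positive constant multiples of $e^{-g_i/c_i}$, and (4.16) follows.

*Conclusion.* Take $g_i=T^{r+1-i}$ with $T\to\infty$. There are finitely many compositions of at most $s$ balls. So (4.14) provides a constant $c>0$ and a single composition $\kappa$ with $\kappa(x)\ge1$ such that

$$
\limsup_n\pi_n^{H^g}(\kappa)\ge c\,p_{H^g}(x) \tag{4.17}
$$

for an unbounded set of values of $T$. Put $a_i=\kappa(b_i)$, so that $s\ge a_1\ge\dots\ge a_r\ge1$.

Fix $\ell\ge2$. Define $g'$ by $g'_i=g_i$ for $i<\ell-1$, by $g'_i=0$ for $i\ge\ell$, and by

$$
g'_{\ell-1}=g_{\ell-1}+\sum_{i\ge\ell}g_i\frac{a_i}{a_{\ell-1}}.
$$

Then $H^g$ and $H^{g'}$ agree outside $b_{\ell-1}$, and $\kappa\cdot H^g=\kappa\cdot H^{g'}$. By (4.15) and (4.17), $c\,p_{H^g}(x)\le p_{H^{g'}}(b_{\ell-1})$. By (4.16), this implies

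$$
\sum_{i\ge\ell}g_i\Big(\frac{a_i}{a_{\ell-1}c_{\ell-1}}-\frac1{c_i}\Big)\le O(1).
$$

Divide by $g_\ell$ and let $T\to\infty$. Only the term $i=\ell$ survives, and we obtain $a_{\ell-1}\ge m_\ell a_\ell$.

The $a_i$ are integers and $a_{\ell-1}\ge a_\ell$. Backward induction therefore gives $a_\ell\ge\underline K_\ell$ for every $\ell$, and so $s\ge\underline K$. ∎

**Remark 3.** Every factor above one increases $\underline K_\ell$ by at least one. So even on the binary tree, $s^*\ge1+\#\{\ell:m_\ell>1\}$. We do not know the value of $s^*$ when $\underline K<K$ and $d<d_0$. The first such case is $r=3$ with $m_2,m_3$ slightly above one. There $s^*\in\{3,4\}$ on all alphabets, and $s^*=4$ on large ones.

## 5 Multiscale measures and Ruelle cascades

For $r=2$ and $m_2=\zeta<1$, let $(\nu_\alpha)$ be Poisson–Dirichlet weights with parameter $\zeta$. Let $(y_\alpha)$ be independent samples from the first-level marginal of $q$, independent of the weights. The identity recalled in [1, §5] says that

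$$
G(x_2,x_1)=q(x_2\mid x_1)\sum_\alpha\nu_\alpha\mathbf 1\{y_\alpha=x_1\}
$$

is a replica representation of order one, with $\beta=1/\zeta$. Ruelle cascades give such a representation whenever $\zeta_1<\dots<\zeta_r$.

Theorem 1 removes this monotonicity requirement at the price of replicas. The lower bounds show what price must be paid, whichever random weights replace the cascade.

**Corollary 8.** *The least order of a replica representation lies between $\underline K$ and $K$, and it equals $K$ when $d\ge d_0$. Moreover, for every $1\le s<K$, every $\beta>0$ and every random probability measure $G$ on $X^s$,*

$$
\sup_H\Big|\frac1{\beta s}\,\mathbb E\,\varphi_{G,\beta}(H)-P(H)\Big|\ge\tfrac25\,\gamma\log d-C,
$$

*where $C$ depends only on $m_2,\dots,m_r$.*

*Proof.* By Lemma 2, the order of any representation is at least $s^*$. The first statement then follows from Theorems 1 and 7 and Corollary 4.

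For the second, average (4.11) over $G$. This shows that $(\beta s)^{-1}\mathbb E\,\varphi_{G,\beta}$ satisfies (4.12). The rest of the proof of Theorem 3(i) applies with $\Delta$ equal to the supremum in the statement. ∎

The construction of Section 3 thus contains both mechanisms of [1]. Integer factors give deterministic branching without disorder. Factors below one give a cascade without branching. A general factor splits as $m_\ell=k_\ell\cdot(m_\ell/k_\ell)$, with the first part supplied by branching and the second by disorder.

## 6 Conclusions

We have shown that the multiscale rate function can be obtained without rescaling whole populations. Independent batches of $\prod_\ell\lceil m_\ell\rceil$ balls in a frozen disorder reproduce it exactly, on every finite alphabet.

On large alphabets this size cannot be reduced. With one ball fewer per batch, the error grows at least like $\log d$, which is also the order of the error of ordinary sampling from a uniform base measure. A depleting level leaves the optimal batch size unchanged, while a level with factor in $(1,2]$ doubles it.

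On small alphabets the optimal size is determined when at most one level amplifies, or when all amplifying factors are integers. Whether the product formula holds on every alphabet remains open.
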